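# ExactShift: Turning Shot Noise into Exactly Gaussian Privacy Noise for Quantum Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training of quantum circuits adds Gaussian noise to gradients that already carry measurement noise. Q-ShiftDP counts the measurement noise toward the privacy budget by treating finite-shot averages as Gaussian. We ask whether finitely many shots can reproduce the infinite-shot Gaussian mechanism *exactly*, and at what cost. They can, if their number is random. For batch size $B$, noise multiplier $\sigma$ and $K$ parameters of equal frequency, the optimal worst-case expected number of shots per step is

$$\frac{B^2}{\sigma^2}+\Theta\!\left(\min\Big\{K,\ \frac{\sqrt K\,B}{\sigma}\Big\}\right).$$

The first term is the Cramér–Rao cost of an equally accurate non-private estimate, so exact Gaussian privacy costs a bounded number of extra shots per parameter. The lower bound allows arbitrary adaptive shifts of all parameters at once, and coherent access cannot improve the order $B^2/\sigma^2$. Our main tool converts $T+O(1)$ expected flips of a $\pm1$ coin with unknown mean $\mu$ into an exact sample of $\mathcal N(\mu,1/T)$.

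## 1 Introduction

Variational quantum models are trained with gradients estimated from repeated measurements, or shots. When the training data are sensitive, the usual protection is DP-SGD (Abadi et al., 2016), which releases each batch gradient with Gaussian noise. A quantum implementation therefore has two sources of noise, and it spends most of its shots suppressing the first before adding the second.

Ngo et al. (2026) proposed Q-ShiftDP to make the two sources cooperate. They observe that parameter-shift gradients need no clipping, and they deduct a shot-variance term from the injected noise. Their analysis assumes Gaussian shot averages. It also needs a lower bound on the shot variance, obtained from a depolarizing model or from an asymptotic confidence interval. Sedrakyan et al. (2026) later argued that raw quantum noise is an unsatisfactory substitute for calibrated noise.

Both works take the distribution of the shot noise as given. However, the trainer chooses when to stop measuring and how to process the outcomes. Can these choices turn shot noise into exactly the noise that the privacy accountant assumes?

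In this work, we introduce ExactShift, whose output has precisely the law of the true batch gradient plus Gaussian noise. It needs no normal approximation and no variance bound. We first give a closed-form version that is within a factor of three of the optimal shot count. We then give a version that exceeds the Cramér–Rao bound by a constant number of shots per parameter. Finally, we prove matching lower bounds.

## 2 Backgrounds

This section fixes the model. Standard tools and related works appear in Appendices A and C.

### 2.1 Parameter-Shift Gradients

**Circuits.** Let $U(\boldsymbol\theta)=\prod_{k=1}^Ke^{i\theta_kG_k}$, where $G_k$ has two eigenvalues that differ by $\Omega_k>0$. Example $j$ of a batch of size $B$ has an encoded state $|\psi_j\rangle$, an observable $O_j$ with spectrum in $[\bar\lambda-R,\bar\lambda+R]$, and cost $f_j(\boldsymbol\theta)=\langle\psi_j|U^\dagger O_jU|\psi_j\rangle$. The parameter-shift rule (see Wierichs et al., 2022) gives

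$$\partial_kf_j(\boldsymbol\theta)=\frac{\Omega_k}2\Big[f_j\big(\boldsymbol\theta+\tfrac{\pi}{2\Omega_k}\mathbf e_k\big)-f_j\big(\boldsymbol\theta-\tfrac{\pi}{2\Omega_k}\mathbf e_k\big)\Big].\tag{1}$$

Hence $\|\nabla f_j\|_2\le\Delta:=R\|\boldsymbol\Omega\|_2$, which is the sensitivity bound of Ngo et al. (2026). We write $\mathbf g=\sum_j\nabla f_j(\boldsymbol\theta)$.

**Shots.** A shot selects an example $j$ and any $\boldsymbol\theta'\in\mathbb R^K$, and measures $O_j$ on a fresh copy of $U(\boldsymbol\theta')|\psi_j\rangle$. Shots may be chosen adaptively, and they are the only access to the encoded states. Classical randomness and exact real computation are free.

### 2.2 Exact Mechanisms

**Definition 1.** A mechanism is *exact* if, for every circuit and batch, it halts almost surely and its output has law $\mathcal N(\mathbf g,\sigma^2\Delta^2\mathbf I_K)$. We write $\mathcal S^*$ for the infimum, over exact mechanisms, of the worst-case expected number of shots.

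**Definition 2.** A *Gaussian factory of precision $T$* reads independent $\pm1$ flips of unknown mean $\mu$, halts almost surely, and outputs $Y\sim\mathcal N(T\mu,T)$ for every $\mu\in[-1,1]$.

Throughout, $N$ is the total number of flips or shots, $\varphi_t$ is the density of $\mathcal N(0,t)$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set

$$Q=\frac{B^2}{\sigma^2},\qquad T_k=Q\,\frac{\Omega_k^2}{\|\boldsymbol\Omega\|_2^2},\qquad\text{so that}\quad\sum_kT_k=Q.$$

## 3 Exact Gaussian Parameter-Shift Rule (ExactShift)

We first reduce the problem to Gaussian factories, then construct two factories, and then state the lower bounds. All proofs are in Appendix B.

### 3.1 Proposed Algorithm

One shot on a randomly chosen example gives a coin whose mean is proportional to a coordinate of the batch gradient.

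> **Algorithm 1: ExactShift.** For each $k=1,\dots,K$:
>
> 1. Run a Gaussian factory of precision $T_k$ to obtain $Y_k$.
> 2. Whenever it requests a flip, draw $j\in\{1,\dots,B\}$ and $\tau\in\{\pm1\}$ uniformly. Take one shot of example $j$ at $\boldsymbol\theta+\tau\frac\pi{2\Omega_k}\mathbf e_k$, with outcome $o$. Return a random sign of mean $\tau(o-\bar\lambda)/R$.
> 3. Output $\tilde g_k=BR\Omega_kY_k/T_k$.

**Lemma 1.** *Algorithm 1 is exact, and its $k$-th coin has mean $\mu_k=g_k/(BR\Omega_k)$. Training with it gives the same law of iterates as DP-SGD with exact gradients and noise $\mathcal N(0,\sigma^2\Delta^2\mathbf I_K)$.*

Every privacy or utility guarantee for those iterates therefore transfers unchanged. The shot count depends on the data and must not be released. On noisy hardware with independent shots and a fixed outcome law for each circuit, the lemma holds with the noisy expectations in (1). These obey the same bound $\Delta$.

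### 3.2 A Closed-Form Gaussian Factory

Our first factory is a stopping rule on the numbers $a$ of heads and $b$ of tails. Put $m=\min(a,b)$, $d=|a-b|$, and

$$w_m(t)=e^{-t/2}\frac{(2t)^m}{m!},\qquad I_d(t)=\int_0^\infty\frac{(2y)^d}{d!}e^{-y}\varphi_t(y)\,dy.$$

Define stopping and continuation weights by

$$(\mathsf s_{ab},\mathsf c_{ab})=\begin{cases}\Big(w_m(T)I_d(T),\ \int_0^T2w_m(t)I_{d-1}(t)\,dt\Big),&d\ge1,\\[4pt]\Big(2w_m(T)I_0(T),\ \int_0^Tw_m(t)(2\pi t)^{-1/2}dt\Big),&d=0.\end{cases}$$

> **Algorithm 2: Closed-form factory.**
>
> 1. Start at $(0,0)$. At $(a,b)$, stop with probability $\mathsf s_{ab}/(\mathsf s_{ab}+\mathsf c_{ab})$. Otherwise flip once more.
> 2. On stopping, draw $|Y|$ with density proportional to $y^de^{-y}\varphi_T(y)$ on $(0,\infty)$.
> 3. Give $Y$ the sign of $a-b$, or a fair sign if $a=b$.

**Theorem 1.** *Algorithm 2 is a Gaussian factory of precision $T$, and*

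$$\mathbb E_\mu N=\int_0^T\Big[1+\mu\big(2\Phi(\mu\sqrt t)-1\big)+\frac{e^{-t\mu^2/2}}{\sqrt{2\pi t}}\Big]dt\le(1+|\mu|)T+\sqrt{2T/\pi}.$$

*With this factory, the expected number of shots of ExactShift is at most*

$$\Big(1+\frac{\|\mathbf g\|_2}{B\Delta}\Big)Q+\sqrt{\frac2\pi}\sum_k\sqrt{T_k}\ \le\ 2Q+\sqrt{2KQ/\pi}.\tag{2}$$

### 3.3 A Gaussian Factory with Bounded Overhead

We next reduce the overhead $|\mu|T+\sqrt{2T/\pi}$ to a constant. A sum of $T$ flips has variance $T(1-\mu^2)$, which falls short of the target by the unknown amount $T\mu^2$. Multiplying the sample mean by $A\sim\mathcal N(T,T)$ supplies this amount without estimating it. Correlating the sample size with $A$ then cancels the leading skewness for every $\mu$ at once.

> **Algorithm 3: Fast stage.**
>
> 1. Draw an integer $n$ with probability proportional to $\exp\big(-9(n-T)^2/(34T)\big)$.
> 2. Draw $A\sim\mathcal N\big(T+\frac{12}{17}(n-T),\,\frac T{17}\big)$.
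> 3. Fail if $|n-T|$ or $|A-T|$ exceeds $T^{9/10}$. Otherwise fail with probability $1-\exp(-(n-T)^4/T^3)$.
> 4. Let $S$ be the sum of $n$ flips, and let $W$ be the sum of 50 independent uniform variables on $[-1,1]$. Return $Y=A(S+W)/n$.

Let $\nu_\mu(y)$ be the sub-probability density of the returned value. Write

$$\gamma_\mu(y)=\varphi_T(y-T\mu),\qquad r=\frac{\nu_\mu(y)}{\gamma_\mu(y)},\qquad z=\frac{y-T\mu}{\sqrt T}.$$

Derivatives in $z$ are taken by varying $\mu$ with $y$ fixed.

**Lemma 2 (Accuracy of the Fast Stage).** *There are absolute constants $C_0,T_0$ such that, for $T\ge T_0$, $\mu\in[-1,1]$ and $y\in\mathbb R$:*

1. $r\le1+C_0/T$;
2. $|\partial_z^j(r-1)|\le C_0\,e^{z^2/10}/T$ *for* $0\le j\le4$.

Part 1 holds arbitrarily far into the tails. After a slight thinning, the fast stage thus lies below the target density everywhere. The missing mass is $O(1/T)$, and the next lemma supplies it.

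**Lemma 3 (Completion).** *Let $T$ be large, $\eta=(C_0+1)/T$ and $H=T\big(1-(1-\eta)r\big)$. One can sample exactly from the density proportional to $\gamma_\mu H$ with at most $CT$ expected flips, for every $\mu\in[-1,1]$.*

**Theorem 2.** *For every $T>0$ there is a Gaussian factory of precision $T$ with*

$$\sup_{|\mu|\le1}\mathbb E_\mu N\le T+C\min\{1,\sqrt T\}.$$

*Consequently, $\mathcal S^*\le Q+C\sum_k\min\{1,\sqrt{T_k}\}$.*

### 3.4 Lower Bounds on the Number of Shots

ExactShift moves one parameter at a time. Our lower bound also covers mechanisms that move all parameters together by arbitrary amounts.

**Theorem 3.** *No exact mechanism has a deterministic bound on its number of shots. Moreover,*

$$\mathcal S^*\ge\max\Big\{Q+c\sum_k\min\{1,T_k\},\ \ \sqrt{\tfrac2\pi}\sum_k\sqrt{T_k}\Big\}.$$

By (2), the closed-form version is within a factor of three of optimal for all frequencies. It is asymptotically optimal when $\max_kT_k\to0$. For equal frequencies, we also obtain the order of the excess over $Q$.

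**Corollary 1.** *If all $\Omega_k$ are equal, then, with absolute implied constants,*

$$\mathcal S^*=\frac{B^2}{\sigma^2}+\Theta\Big(\min\Big\{K,\frac{\sqrt KB}{\sigma}\Big\}\Big).$$

On the instances used for Theorem 3, any unbiased fixed-shot estimator with covariance $\sigma^2\Delta^2\mathbf I_K$ already needs $Q$ shots, whether or not it is private.

The proof also shows where the noise comes from. At $\mu=0$, if $S$ is the sum of all flips read by a factory, then $\mathbb E(Y-S)^2=\mathbb EN-T$. In Theorem 2 this is $O(1)$, whereas $Y$ has variance $T$. At zero gradient and large $T$, almost all of the privacy noise is therefore shot noise.

Amplitude estimation often replaces a cost $Q$ by $\sqrt Q$. Exactness rules this out.

**Theorem 4 (Coherent Access).** *Allow a mechanism to call black-box unitaries that prepare the encoded states, including their inverses and controlled versions, with arbitrary quantum operations and measurements between calls. If it is exact, its worst-case expected number of calls is at least $(Q-4\sqrt Q-7)/23$.*

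## 4 Numerical Comparison

We evaluate the bounds at $B=512$ and $K=12$, the size of the smallest model of Ngo et al. (2026). The entries are expected shots per step, computed from the formulas. We ran no experiments.

| $\sigma$ | Worst-case lower bound $Q$ | Bound (2) at $\mathbf g=0$ | Bound (2) for any $\mathbf g$ |
|---|---|---|---|
| 1 | 262,144 | 263,560 | 525,704 |
| 10 | 2,621 | 2,763 | 5,385 |

For comparison, taking 1,000 shots of every shifted circuit costs 12,288,000 shots per step. A more economical baseline averages the coins of Algorithm 1 over $hQ$ shots and then adds the full Gaussian noise. At zero gradient its variance is $1+1/h$ times the ideal variance, so it never reaches the ideal at finite $h$.

## 5 Conclusion

Finitely many shots reproduce the infinite-shot Gaussian mechanism exactly, at an expected cost within a constant per parameter of the Cramér–Rao bound. The constant in Theorem 2 is not explicit, and we do not bound the classical work in Lemma 3, so Algorithm 2 is the natural one to implement. It remains open to find the sharp overhead constant, and the order of the overhead when very large and very small $T_k$ occur together.

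## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- A. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 2002.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- W.-N. Chen, A. Özgür, P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022.
- B. Coyle, S. Raj, V. Umathe, E. A. Cherrat, E. Kashefi. Adaptive directional gradients for parameterised quantum circuits. arXiv:2606.09734, 2026.
- M. Girshick, F. Mosteller, L. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.*, 1946.
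- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures Algorithms*, 2017.
- M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.
- L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. arXiv:1612.08923, 2016.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
- H. M. Ngo, N. Hoang-Xuan, Q. Nguyen, N. Do, I. Shin, M. T. Thai. Q-ShiftDP: A differentially private parameter-shift rule for quantum machine learning. arXiv:2602.02962, 2026.
- T. Sedrakyan, F. Grosshans, E. Kashefi. Private training in quantum machine learning. arXiv:2606.29293, 2026.
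- R. Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. *Quantum*, 2020.
- L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
- R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
- D. Wierichs, J. Izaac, C. Wang, C. Y.-Y. Lin. General parameter-shift rules for quantum gradients. *Quantum*, 2022.
- J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.

# Supplementary Materials

## A Additional Backgrounds

**Linear Bernoulli factory (Huber, 2016).** Given $\epsilon\in(0,1)$ and a coin of unknown success probability $p$ with $2p\le1-\epsilon$, one can flip a coin of success probability $2p$ using at most $C/\epsilon$ expected input flips.

**Markov's inequality for polynomials.** A polynomial $P$ of degree $d$ satisfies $\sup_I|P'|\le(2d^2/|I|)\sup_I|P|$ on every bounded interval $I$.

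**Mahler's inequality.** A polynomial $P$ of degree at most $d$ satisfies

$$\max_{|\zeta|=1}|P(\zeta)|\le2^d\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|P(e^{i\alpha})|\,d\alpha\Big).$$

**Trapezoidal rule (cf. Trefethen and Weideman, 2014).** Let $G$ be holomorphic on the rectangle $[x_0,x_1]+i[-h,h]$, where $x_0,x_1\in\mathbb Z+\frac12$ and $h\ge1$. Then

$$\Big|\sum_{x_0<n<x_1}G(n)-\int_{x_0}^{x_1}G\Big|\le C(x_1-x_0)e^{-2\pi h}\sup_{\text{horizontal sides}}|G|+C\sup_{\text{vertical sides}}|G|.$$

Indeed, by the residue theorem the difference is a sum of two integrals. They are those of $G(\zeta)/(e^{\mp2\pi i\zeta}-1)$ along the upper and lower halves of the boundary.

## B Proofs

### B.1 Proof of Lemma 1

Let $f_{j,k}^\pm$ be the two expectations in (1). The $k$-th coin has mean

$$\frac1{2BR}\sum_j(f_{j,k}^+-f_{j,k}^-)=\frac{g_k}{BR\Omega_k}.$$

Thus $\tilde g_k$ is Gaussian with mean $g_k$ and variance $(BR\Omega_k)^2/T_k=\sigma^2\Delta^2$. Different coordinates use independent shots and randomness. This holds conditionally on every batch and current parameter vector, so the claim about iterates follows by induction. ∎

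### B.2 Proof of Theorem 1

Define

$$J_t(u)=\sum_dI_d(t)u^d=\int_0^\infty e^{(2u-1)y}\varphi_t(y)\,dy=e^{t(2u-1)^2/2}\,\Phi\big((2u-1)\sqrt t\big)$$

and

$$Z_t(u,v)=e^{t(2uv-1/2)}\big[J_t(u)+J_t(v)\big].$$

Then $Z_T=\sum\mathsf s_{ab}u^av^b$ and $Z_{0+}=1$. We have

$$\partial_tJ_t(u)=\tfrac12(2u-1)^2J_t(u)+\frac{2u-1}{2\sqrt{2\pi t}},\qquad 2uv-\tfrac12+\tfrac12(2u-1)^2=2u(u+v-1).$$

It follows that

$$\partial_tZ_t=(u+v-1)\,e^{t(2uv-1/2)}\Big[2uJ_t(u)+2vJ_t(v)+\frac1{\sqrt{2\pi t}}\Big].\tag{3}$$

Integrating over $[0,T]$ gives $Z_T-1=(u+v-1)\sum\mathsf c_{ab}u^av^b$. Comparing coefficients,

$$\mathsf s_{ab}+\mathsf c_{ab}=\mathsf c_{a-1,b}+\mathsf c_{a,b-1}+\mathbf 1\{a=b=0\},\tag{4}$$

where weights with a negative index are zero.

Let $p=(1+\mu)/2$ and $q=1-p$. By (4) and induction on $a+b$, the algorithm visits $(a,b)$ with probability $(\mathsf s_{ab}+\mathsf c_{ab})p^aq^b$. It stops there with probability $\mathsf s_{ab}p^aq^b$. The output density at $y>0$ is therefore

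$$\sum_{m,d\ge0}w_m(T)(pq)^m\frac{(2py)^d}{d!}e^{-y}\varphi_T(y)=e^{-T\mu^2/2+\mu y}\varphi_T(y)=\varphi_T(y-T\mu).$$

The case $y<0$ is symmetric. The total mass is one, so the algorithm halts almost surely.

Each continuation costs one flip, so $\mathbb E_\mu N=\sum\mathsf c_{ab}p^aq^b$. By (3), this equals

$$\int_0^T\Big[2p\Phi(\mu\sqrt t)+2q\Phi(-\mu\sqrt t)+\frac{e^{-t\mu^2/2}}{\sqrt{2\pi t}}\Big]dt,$$

which is the stated formula. Finally, Cauchy–Schwarz gives $\sum_kT_k|\mu_k|\le Q\|\mathbf g\|_2/(B\Delta)$ and $\sum_k\sqrt{T_k}\le\sqrt{KQ}$. Together with $\|\mathbf g\|_2\le B\Delta$, this proves (2). ∎

### B.3 Proof of Lemma 2

Throughout, $T$ is sufficiently large. Put

$$\varrho=T^{-1/5},\quad\beta=T^{-1/10},\quad\xi=\Big(\frac AT-1,\frac nT-1\Big),\quad M=\frac An=\frac{1+\xi_1}{1+\xi_2},\quad\Sigma=\begin{pmatrix}1&4/3\\4/3&17/9\end{pmatrix}.$$

Let $\phi$ be the density of $\mathcal N(0,\Sigma/T)$, and let $\mathcal B=[-\beta,\beta]^2$. Expectation over Steps 1–2 is the operation $T^{-1}\sum_{\xi_2}\int d\xi_1\,\phi(\xi)$, up to a normalizing factor. This factor is $1+O(e^{-T})$ by Poisson summation. It affects none of the estimates, and we suppress it.

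Write $\Lambda(s)=\ln(\cosh s+\mu\sinh s)$, $D(s)=\sinh(s)/s$ and $s=x+i\omega$. The Laplace transform of $\nu_\mu$ is

$$\mathcal L(s)=\int e^{sy}\nu_\mu(y)\,dy=\mathbb E\Big[\mathbf 1_{\mathcal B}(\xi)\,e^{-T\xi_2^4}\,(\cosh Ms+\mu\sinh Ms)^n\,D(Ms)^{50}\Big].$$

It is integrable on vertical lines. It is also a polynomial in $\mu$ of degree at most $2T$, which defines it for complex $\mu$. We compare it with the Gaussian transform through

$$\Psi(s)=\mathcal L(s)\,e^{-T(\mu s+s^2/2)}.$$

Set $V=1-\mu^2$, $\ell=\mu s\,(1,0)+\frac V2s^2(2,-1)$ and $\xi'=\xi-\Sigma\ell$. For small $s$, completing the square gives

$$\Psi(s)=\frac1T\sum_{\xi_2}\int\mathbf 1_{\mathcal B}(\xi)\,\phi(\xi')\,e^{F(s,\xi)}\,d\xi_1,\tag{5}$$

where $F=T\,P(s,\xi)+50\ln D(Ms)$ and

$$P=(1+\xi_2)\Lambda(Ms)-\xi_2^4-\mu s-\tfrac12s^2-\ell^\top\xi+\tfrac12\ell^\top\Sigma\ell.$$

The proof uses three supporting lemmas.

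**Lemma 2.1.** *There is $c_0>0$ such that, for complex $|s|,|\xi|\le c_0$ and $|\mu|\le2$,*

$$|F|\le C\big(T|s|^4+T|\xi'|^4+1/T\big).\tag{6}$$

*If moreover $\mu\in[-1,1]$, then*

$$\operatorname{Re}F\le-Tx^4/200+C\big(T\omega^4+T|\xi'|^4+1/T\big).\tag{7}$$

*Proof.* We have

$$\Lambda(s)=\mu s+\frac V2s^2-\frac{\mu V}3s^3-\frac{V(1-3\mu^2)}{12}s^4+O(|s|^5),$$

$$\tfrac12\ell^\top\Sigma\ell=\frac{\mu^2}2s^2+\frac{\mu V}3s^3+\frac{5V^2}{72}s^4,\qquad\frac{(1+\xi_1)^2}{1+\xi_2}=1+2\xi_1-\xi_2+\frac{(\xi_1-\xi_2)^2}{1+\xi_2}.$$

On substitution, all terms of $P$ of total degree at most three in $(s,\xi)$ cancel. Thus $P=P_4+O\big((|s|+|\xi|)^5\big)$, where

$$P_4=\frac V2s^2(\xi_1-\xi_2)^2-\frac{\mu V}3s^3(3\xi_1-2\xi_2)+\Big(\frac{5V^2}{72}-\frac{V(1-3\mu^2)}{12}\Big)s^4-\xi_2^4.$$

Also $|\xi|\le|\xi'|+C|s|$ and $\ln D(Ms)=O(|s|^2)$. For every $\epsilon>0$, we have $|s|^2\le\epsilon T|s|^4+1/(\epsilon T)$. This proves (6).

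For real $\mu\in[-1,1]$, evaluate $P_4$ at $(s,\xi_1,\xi_2)=(x,\mu x,\frac43\mu x)$. Its value is

$$\Big(\frac{(1-\mu^2)(9\mu^2-1)}{72}-\frac{256}{81}\mu^4\Big)x^4\le\Big(-\frac1{72}+\frac{10}{72}\mu^2-3\mu^4\Big)x^4\le-\frac{x^4}{100}.$$

The actual point $(s,\xi)$ lies within $Ch$ of this one, where $h=|\omega|+|\xi'|+|s|^2$. Hence $P_4$ changes by at most

$$C(|x|^3h+h^4)\le x^4/1000+C'h^4.$$

The term $|s|^8$ and the fifth-order remainder are at most $Cc_0(x^4+\omega^4+|\xi'|^4)$. Taking $c_0$ and $\epsilon$ small proves (7). ∎

**Lemma 2.2 (Low Frequencies).** *For complex $|s|\le2\varrho$ and $|\mu|\le2$,*

$$|\Psi(s)-1|\le C(T|s|^4+1/T)\,e^{CT|s|^4}.\tag{8}$$

*If moreover $\mu\in[-1,1]$, then*

$$|\Psi(s)|\le(1+C/T)\,e^{CT\omega^4}.\tag{9}$$

*Proof.* Consider the region $|\operatorname{Re}\xi_i|\le2\beta$, $|\operatorname{Im}\xi_i|\le C\varrho$. There $\phi(\xi')e^F$ is holomorphic in $\xi$. By (6), its modulus is at most

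$$\exp\big(-cT|\operatorname{Re}\xi|^2+CT\varrho^2\big).$$

Apply the trapezoidal rule to the sum over $n$ in (5), with $h=T\varrho$. Then translate each contour by the corresponding coordinate of $\Sigma\ell=O(\varrho)$, and adjust its endpoints so that $\xi'$ ranges over $\mathcal B$. All vertical sides and connecting segments have $|\operatorname{Re}\xi|\ge\beta/2$. Since $T\varrho=T\beta^2=T^{4/5}$ and $T\varrho^2=T^{3/5}$, we obtain

$$\Psi(s)=\int_{\mathcal B}\phi(\xi')\,e^{F(s,\Sigma\ell+\xi')}\,d\xi'+O(e^{-cT^{4/5}}).$$

On $\mathcal B$ we have $|\xi'|^4=o(|\xi'|^2)$, so

$$\int_{\mathcal B}\phi(\xi')\,T|\xi'|^4e^{CT|\xi'|^4}d\xi'\le C/T.$$

Now (8) follows from (6) and $|e^F-1|\le|F|e^{|F|}$. Likewise, (9) follows from (7). ∎

**Lemma 2.3 (High Frequencies).** *For $\mu\in[-1,1]$ and real $|x|\le\varrho$,*

$$\int_{|\omega|>\varrho}|\mathcal L(x+i\omega)|\,d\omega\le CT^{-10}\mathcal L(x).$$

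*Proof.* Given $(A,n)$, tilting by $e^{xY}$ leaves the flips independent, with mean $\mu'=\Lambda'(Mx)=\mu+O(\varrho)$. The modulus of the conditional transform at $s$, divided by its value at $x$, is at most

$$\big(1-(1-\mu'^2)\sin^2M\omega\big)^{n/2}\,|D(Ms)|^{50}.\tag{10}$$

Here $|D(Ms)|\le C/(1+|\omega|)$.

Suppose first that $|\mu|\le1/2$. If $|\sin M\omega|\ge\varrho/2$, the first factor in (10) is at most $e^{-cT\varrho^2}$. Otherwise, $|\omega|>\varrho$ forces $|M\omega|\ge3$. The identity $|\sinh Ms|^2=\sinh^2Mx+\sin^2M\omega$ then gives $|D(Ms)|\le C\varrho/|\omega|$. So (10) has integral at most $C\varrho^{50}=CT^{-10}$. Averaging over $(A,n)$ proves this case.

Suppose now that $|\mu|>1/2$. Condition instead on $n$ and $\bar X=(S+W)/n$. Without its truncation, $A$ is Gaussian with variance $T/17$, so the corresponding ratio of transforms is $e^{-T\bar X^2\omega^2/34}$.

The tilted conditional mean of $A$ is within $\frac{12}{17}\beta T+O(\varrho T)$ of $T$. The truncation therefore changes this ratio by $O(e^{-cT\beta^2})$. By Hoeffding's inequality, the event $|\bar X|<1/4$ has tilted probability at most $e^{-cT}$. Hence

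$$|\mathcal L(s)|\le Ce^{-cT\varrho^2}\mathcal L(x)\qquad(|\omega|>\varrho).$$

By (10), also $|\mathcal L(s)|\le C(1+|\omega|)^{-50}\mathcal L(x)$. Integrating the geometric mean of these two bounds completes the proof. ∎

**Proof of part 1.** Put $x=y/T-\mu$. Laplace inversion along $\operatorname{Re}s=x$ gives

$$r=\sqrt{\frac T{2\pi}}\int_{\mathbb R}e^{-T\omega^2/2}\,\Psi(x+i\omega)\,d\omega.$$

Suppose that $|x|\le\varrho$. The range $|\omega|\le\varrho$ contributes at most $1+C/T$, by (9). The rest contributes $O(T^{-19/2})$, by Lemma 2.3 and (9).

Suppose next that $|x|>\varrho$. Conditioning on everything except one uniform summand of $W$ shows that the law of $Y$, tilted by $e^{xY}$, has density at most $1+|x|$. Therefore

$$r\le\sqrt{2\pi T}\,(1+|x|)\,\Psi(x).\tag{11}$$

For $\varrho<|x|\le c_0$, use (5) and (7). After decreasing $c_0$ if necessary, the exponent of $\phi(\xi')$ absorbs $CT|\xi'|^4$. Thus $\Psi(x)\le CTe^{-Tx^4/200}$. Since $Tx^4\ge T^{1/5}$, (11) gives $r\le1$.

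For $|x|>c_0$, the identity $\Lambda''=1-\Lambda'^2$ gives

$$\mu x+\tfrac12x^2-\Lambda(x)=\int_0^x(x-u)\Lambda'(u)^2\,du>0.$$

The left side is continuous in $(\mu,x)$ and is at least $x^2/2-2|x|$. By compactness, it is at least $cx^2$ on this range. Since $|\Lambda'|\le1$, on $\mathcal B$ we also have

$$n\Lambda(Mx)+50\ln D(Mx)\le T\Lambda(x)+C\beta T|x|.$$

So $\Psi(x)\le e^{-cTx^2/2}$, and (11) again gives $r\le1$.

**Proof of part 2.** Fix $y$ and $\mu_0\in[-1,1]$, with corresponding value $z_0$. Let

$$I=\{\mu\in[-1,1]:|\mu-\mu_0|\le T^{-1/2}\}.$$

This interval has length at least one in the variable $z$, and $\gamma_\mu(y)\le e^{|z_0|}\gamma_{\mu_0}(y)$ on it.

Let $p$ be a polynomial in $\mu$ of degree at most $2T$, with $|p|\le\delta\gamma_\mu(y)$ on $I$. Markov's inequality and the product rule give, at $\mu_0$,

$$|\partial_z^j(p/\gamma_\mu)|\le C\delta T^8e^{2|z_0|}\qquad(j\le4).\tag{12}$$

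If $|z_0|\ge\ln T$, apply (12) to $p=\nu_\mu(y)$, with $\delta=2$ by part 1. The claim follows because $T^9e^{2|z_0|}\le e^{11|z_0|}\le Ce^{z_0^2/10}$.

If $|z_0|<\ln T$, invert along the fixed line $\operatorname{Re}s=z_0/\sqrt T$. Split the integral at $|\omega|=\varrho$, and write $\nu_\mu=\nu^{\rm lo}_\mu+\nu^{\rm hi}_\mu$.

The high-frequency part is a polynomial in $\mu$ of degree at most $2T$. By Lemma 2.3 and (9), it is at most $CT^{-19/2}\gamma_\mu(y)$ in absolute value on $I$. So (12) bounds its contribution as required.

For complex $|\mu-\mu_0|\le T^{-1/2}$, the low-frequency part satisfies

$$\frac{\nu_\mu^{\rm lo}(y)}{\gamma_\mu(y)}=\sqrt{\frac T{2\pi}}\int_{-\varrho}^{\varrho}e^{T(\mu-\mu_0+i\omega)^2/2}\,\Psi\big(z_0/\sqrt T+i\omega\big)\,d\omega.$$

The exponential has modulus at most $Ce^{-T\omega^2/4}$. With $\Psi$ replaced by one, the right side is $1+O(e^{-cT\varrho^2})$. By (8), the ratio is therefore $1+O((1+z_0^4)/T)$ throughout this disc, which has radius one in $z$. Cauchy's estimates give the derivative bounds. ∎

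### B.4 Proof of Lemma 3

By Lemma 2, $H\ge1$ and $|\partial_z^jH|\le Ce^{z^2/10}$ for $j\le4$. The function $H$ is known, although its argument $\mu$ is not. By Theorem 1, for any $T'\ge1$ we can sample $\mathcal N(\mu,1/T')$ with at most $3T'$ expected flips.

**Localization.** Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\int\chi\varphi_1=1$. For $w\in\mathbb R$, put

$$H_w=1+(H-1)\chi(z-w),\qquad m(w)=e^{w^2/9}.$$

Then $H_w\ge1$ and $\int H_w\,\varphi_1(z-w)\,dw=H$.

For fixed $y$, the possible values of $z$ form an interval. If it meets $[w-1,w+1]$, extend $H$ past its endpoints by its Taylor polynomials of degree four. Otherwise take $H_w\equiv1$.

In either case, $H_w-1$ is a $C^4$ function of $z$ supported in $[w-1,w+1]$. Its derivatives of order at most four are bounded by $Cm(w)$. Hence

$$H_w=1+\int a(\omega)e^{i\omega z}\,d\omega,\qquad|a(\omega)|\le\frac{Cm(w)}{1+\omega^4},$$

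for a known function $a$ that depends on $(y,w)$.

**An acceptance coin.** Draw $\omega$ from the density $\rho(\omega)\propto(1+\omega^4)^{-1}$. Use precision $T(1+\omega^2)$ to obtain $\hat z\sim\mathcal N\big(z,(1+\omega^2)^{-1}\big)$. This costs $O(T)$ expected flips, because $\rho$ has a finite second moment. The variable

$$\hat H=1+\operatorname{Re}\Big[\frac{a(\omega)}{\rho(\omega)}\exp\Big(i\omega\hat z+\frac{\omega^2}{2(1+\omega^2)}\Big)\Big]$$

has mean $H_w$. It satisfies $|\hat H|\le C_1m(w)$ for an absolute constant $C_1>1$.

Put $\alpha=H_w/(C_1m(w))$, so that $\alpha\ge1/(C_1m(w))$. A bit with conditional success probability $\frac12\big(1-\hat H/(C_1m(w))\big)$ succeeds with probability $(1-\alpha)/2$. Apply the linear Bernoulli factory to independent such bits and complement its output. This gives an $\alpha$-coin. By Wald's identity, it costs at most $CTm(w)$ expected flips.

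**Rejection sampling.** One trial has three steps:

1. Draw $w$ with density proportional to $\varphi_2(w)m(w)$.
2. Use precision $2T$ to draw $y$ such that $z\sim\mathcal N(w/2,1/2)$.
3. Accept $y$ with the $\alpha$-coin, using fresh flips.

Since $\varphi_2(w)\varphi_{1/2}(z-w/2)=\varphi_1(z)\varphi_1(z-w)$, the accepted sub-density is an absolute constant times $\gamma_\mu H$. As $H\ge1$, a trial succeeds with probability at least $c$. Its expected cost is at most

$$CT\int\varphi_2(w)\,m(w)^2\,dw=O(T),$$

where the integral converges because $2/9<1/4$. Repeating until acceptance proves the lemma. ∎

### B.5 Proof of Theorem 2

For bounded $T$, Theorem 1 suffices. For large $T$, run Algorithm 3 with probability $1-\eta$, and return its output if it succeeds. If it is skipped or fails, run the sampler of Lemma 3 with fresh flips. This happens with probability

$$1-(1-\eta)\int\nu_\mu=\frac1T\int\gamma_\mu H\le\frac CT.$$

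The output density is therefore $(1-\eta)\nu_\mu+\gamma_\mu H/T=\gamma_\mu$.

By Poisson summation, the integer $n$ has mean $T+o(1)$, and its negative part has exponentially small mean. So Algorithm 3 uses at most $T+1$ expected flips. The completion adds at most $(C/T)\cdot CT=O(1)$. The bound on $\mathcal S^*$ follows from Lemma 1. ∎

### B.6 Proofs of Theorem 3 and Corollary 1

**The instances.** Use $K$ qubits and one idle ancilla. Take $G_k=\Omega_kZ_k/2$, $O_j=\bar\lambda+RX^{\otimes K}$ and $\boldsymbol\theta=0$. For $\boldsymbol\tau\in\{\pm1\}^K$, let $|\boldsymbol\tau\rangle$ be the basis state with $Z_k=\tau_k$. For $b\in[-1,1]$, give every example the state

$$\sqrt{\tfrac{1+b}2}\,|0\rangle\,\frac{|\boldsymbol\tau\rangle+i|{-\boldsymbol\tau}\rangle}{\sqrt2}+\sqrt{\tfrac{1-b}2}\,|1\rangle\,\frac{|\boldsymbol\tau\rangle-i|{-\boldsymbol\tau}\rangle}{\sqrt2}.\tag{13}$$

After centering and scaling, a shot at $\boldsymbol\theta'$ is a sign of mean $b\sin\langle\boldsymbol\tau,\boldsymbol\vartheta\rangle$, where $\vartheta_k=\Omega_k\theta_k'$. Thus $g_k=BRb\tau_k\Omega_k$.

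Rescale the output of an exact mechanism as $Y_k=\sqrt{T_k}\,\tilde g_k/(\sigma\Delta)$. Its coordinates are independent, with $Y_k\sim\mathcal N(b\tau_kT_k,T_k)$.

With a bounded number of shots, $\Pr(Y_1\le0)$ would be a polynomial in $b$. It equals $\Phi(-b\tau_1\sqrt{T_1})$, which is not a polynomial. This proves the first claim.

Each shot has Fisher information at most one at $b=0$. If $\tilde{\mathbf g}$ is merely unbiased with covariance $\sigma^2\Delta^2\mathbf I_K$, then $\langle\boldsymbol\tau,\mathbf Y\rangle/Q$ is unbiased for $b$ with variance $1/Q$. This justifies the Cramér–Rao comparison in Section 3.4.

**A score identity.** At $b=0$ all outcomes are fair signs, whatever $\boldsymbol\tau$ is. Expectations below refer to this common law, and we may assume $\mathbb EN<\infty$. Let shot $i$ have setting $\boldsymbol\vartheta^i$ and sign $X_i$. Put

$$S_{\boldsymbol\tau}=\sum_{i\le N}X_i\sin\langle\boldsymbol\tau,\boldsymbol\vartheta^i\rangle,\qquad L_b=\prod_{i\le N}\big(1+bX_i\sin\langle\boldsymbol\tau,\boldsymbol\vartheta^i\rangle\big).$$

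For an event $E$ determined by $\mathbf Y$, we have $\Pr_b(E)=\mathbb E[L_b\mathbf 1_E]$. As $b\downarrow0$, the quotient $(L_b-1)/b$ tends to $S_{\boldsymbol\tau}$ and is at least $-N$. Fatou's lemma gives

$$\mathbb E[S_{\boldsymbol\tau}\mathbf 1_E]\le\frac{d}{db}\Pr\nolimits_b(E)\Big|_{b=0}=\mathbb E[\langle\boldsymbol\tau,\mathbf Y\rangle\mathbf 1_E].$$

The same holds for the complement of $E$. Both $S_{\boldsymbol\tau}$ and $\langle\boldsymbol\tau,\mathbf Y\rangle$ have mean zero, so both inequalities are equalities. Thus

$$\mathbb E[S_{\boldsymbol\tau}\mid\mathbf Y]=\langle\boldsymbol\tau,\mathbf Y\rangle\quad\text{for every }\boldsymbol\tau.\tag{14}$$

**The square-root bound.** Since $S_{\boldsymbol\tau}\le N$, maximizing (14) over $\boldsymbol\tau$ gives $\mathbb E[N\mid\mathbf Y]\ge\|\mathbf Y\|_1$. Therefore $\mathbb EN\ge\sqrt{2/\pi}\sum_k\sqrt{T_k}$.

**The excess over $Q$.** Multiply (14) by $\tau_k$ and average over $\boldsymbol\tau$. This gives $\mathbb E[\mathbf S\mid\mathbf Y]=\mathbf Y$, where

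$$\mathbf S=\sum_{i\le N}X_i\mathbf a^i,\qquad a_k^i=\sin\vartheta_k^i\prod_{l\ne k}\cos\vartheta_l^i.$$

We claim that every such vector $\mathbf a$ satisfies

$$\operatorname{dist}(\mathbf a,\mathbb Z^K)^2\le1-\|\mathbf a\|_2^2.\tag{15}$$

Consider independent events of probabilities $\sin^2\vartheta_k$, and let $p_m$ be the probability that exactly $m$ of them occur. Then $p_1=\|\mathbf a\|_2^2$. Put $\delta=1-p_1$. Expanding the square gives

$$p_1^2-\sum_ka_k^4=2p_0p_2\le\delta^2/2.$$

If $\delta\ge1/2$, rounding $\mathbf a$ to zero proves (15). Otherwise,

$$\max_ka_k^2\ge p_1-\frac{\delta^2}{2p_1}\ge1-\delta-\delta^2\ge(1-\delta)^2.$$

The nearest signed basis vector is then at squared distance at most $p_1+1-2(1-\delta)=\delta$. This proves (15).

Round each $\mathbf a^i$ to a nearest integer vector, and let $\mathbf S'\in\mathbb Z^K$ be the resulting sum. Orthogonality of martingale increments and $\mathbb E[\mathbf S\mid\mathbf Y]=\mathbf Y$ give

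$$\mathbb E\sum_{i\le N}\|\mathbf a^i\|_2^2=\mathbb E\|\mathbf S\|_2^2=Q+\mathbb E\|\mathbf S-\mathbf Y\|_2^2.\tag{16}$$

Similarly, (15) gives $\mathbb E\sum_{i\le N}(1-\|\mathbf a^i\|_2^2)\ge\mathbb E\|\mathbf S-\mathbf S'\|_2^2$. Adding the two relations,

$$\mathbb EN-Q\ge\mathbb E\|\mathbf S-\mathbf Y\|_2^2+\mathbb E\|\mathbf S-\mathbf S'\|_2^2\ge\frac12\sum_k\mathbb E\operatorname{dist}(Y_k,\mathbb Z)^2.$$

For $Y\sim\mathcal N(0,T)$, the quantity $\mathbb E\operatorname{dist}(Y,\mathbb Z)^2$ is positive and continuous in $T$. It is asymptotic to $T$ at zero and tends to $1/12$ at infinity. It is thus at least $c\min\{1,T\}$, which proves Theorem 3. With $K=1$ and $a^i=1$, (16) is the identity $\mathbb E(Y-S)^2=\mathbb EN-T$ of Section 3.4.

**Equal frequencies.** Here $T_k=Q/K$, and Theorem 2 gives the upper bound in Corollary 1. If $Q/K\ge1/4$, Theorem 3 gives $\mathcal S^*-Q\ge cK$. Otherwise, it gives $\mathcal S^*-Q\ge(\sqrt{2/\pi}-\frac12)\sqrt{KQ}$. ∎

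### B.7 Proof of Theorem 4

Fix $\boldsymbol\tau$. In (13), replace the two ancilla amplitudes by $\cos(\pi/4-\alpha)$ and $\sin(\pi/4-\alpha)$, so that $b=\sin2\alpha$. Prepare the state by rotating the ancilla and then applying a fixed unitary. Every matrix entry of the oracle, its inverse and its controlled versions is a trigonometric polynomial of degree at most one in $\alpha$.

The statistic $\Gamma=\langle\boldsymbol\tau,\mathbf Y\rangle/\sqrt Q$ has law $\mathcal N(b\sqrt Q,1)$. Let $m$ be the expected number of calls at $\alpha=0$, which we may assume finite. Define

$$P(\alpha)=\Pr\nolimits_\alpha\big(\text{at most }2m\text{ calls are made and }|\Gamma|\le1\big).$$

Then $P(0)\ge0.68-0.5=0.18$. By the polynomial method (Beals et al., 2001), $P$ is a trigonometric polynomial of degree at most $4m$. The Gaussian likelihood ratio also gives

$$P(\alpha)\le\Pr\nolimits_\alpha(|\Gamma|\le1)\le\exp\big(-\tfrac12Q\sin^22\alpha+\sqrt Q\big).$$

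Apply Mahler's inequality to the associated algebraic polynomial, whose degree is at most $8m$. We obtain $0.18\le2^{8m}e^{-Q/4+\sqrt Q}$. Taking logarithms proves the theorem. ∎

## C Related Works

### C.1 Exact Simulation in the Classical Setting

Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) turn unknown coins into new coins. Approximating a target from below and completing the remainder is a standard idea there. Lemma 3 also uses the linear factory of Huber (2016). Huber (2017) constructs a mean estimator with an exactly known relative-error law, which is the closest precedent for Definition 2. Path weights for binomial stopping rules, as in (4), go back to Girshick et al. (1946).

Approximate conversion of counts to Gaussians, including smoothing by uniform noise, is classical in the comparison of experiments (Carter, 2002). Chen et al. (2026) sample Gaussian tilts from stochastic gradients. For a linear potential this gives a Gaussian with unknown mean, up to total variation error $\delta$ and with polylogarithmic dependence on $1/\delta$. Vence-Nogueira (2026) samples Gaussian tilts exactly from noiseless function values. Theorem 2 uses noisy queries, has no error, and is optimal up to an additive constant.

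In differential privacy, the Poisson binomial mechanism (Chen et al., 2022) uses discrete sampling noise with its own accounting. Liu et al. (2024) simulate mechanisms exactly in order to compress them, with an encoder that knows the input. Here the input $\mathbf g$ is never known.

### C.2 Privacy and Shot Complexity in the Quantum Setting

The idea of crediting parameter-shift noise to the privacy budget, and the sensitivity bound, are taken from Ngo et al. (2026). We do not use their privacy analysis. Sedrakyan et al. (2026) study the unprocessed noise of fixed-shot estimators, so their negative assessment is compatible with our results. Single-shot estimators with randomly chosen examples and shifts appear in Sweke et al. (2020). Coyle et al. (2026) give Cramér–Rao bounds for non-private gradient estimation in a linearized shot model.

The term $Q$ in Theorem 3 is an instance of the sequential Cramér–Rao bound (Wolfowitz, 1947), which Mendo (2016) applied to Bernoulli factories. The other two terms use the full output law. Theorem 4 follows the approach of Buhrman et al. (1999), who showed that demanding exponentially small error removes the speedup of quantum search.
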